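# Global Solution of Variational Bayesian Matrix Factorization without Independence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The global solution of variational Bayesian (VB) matrix factorization is known in closed form when the two factors are forced to be independent in the posterior. We remove this constraint. Each known singular value weight must then be reduced by an explicit sum over the singular values beyond the model rank. We prove a non-asymptotic error bound for the corrected formula, valid for every variational family that contains the Gaussian distributions. For the unconstrained problem, whose solution is the exact Bayes estimator, we obtain a sharper result. For an $L\times M$ matrix with $L\le M$, fixed model rank and separated leading singular values, every weight is correct up to $O(M^{-1/2}\log M)$ noise standard deviations. The weights computed under independence can be off by order $M^{1/2}$. We also give an explicit Gaussian posterior within $O(\log M)$ of the Bayes posterior in Kullback–Leibler divergence, and we treat hyperparameter learning.

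## 1 Introduction

Matrix factorization (MF) represents a noisy matrix by a product $BA^\top$ of two thin matrices. A Bayesian treatment regularizes this fit, but the posterior is hard to integrate. The variational Bayesian (VB) method therefore minimizes a free energy over distributions under which $A$ and $B$ are independent [7, 15].

Nakajima, Sugiyama and Tomioka [9] solved this non-convex problem globally when all columns of $A$ and $B$ are independent. Their solution is a reweighted singular value decomposition (SVD), with weights given by a quartic equation. It was later shown that independence between $A$ and $B$ alone leads to the same solution [10, 11], and the weights were put in a simpler form [12]. All these results retain the independence of the two factors.

In this paper we determine the global solution without that assumption, up to explicit errors. The answer is again a reweighted SVD, and its large weights have a closed form. Unlike the known weights, they depend on the whole spectrum of the data. The correction is in general as large as the weights themselves, and it can switch off a component that ordinary VB retains.

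The closest results without independence are large-size limits. Spherical integrals have been evaluated to leading exponential order for rank one [4], finite rank [3] and sublinear rank [5]. Such formulas were used to study limiting mean squared errors of rank-one Bayes estimators for random rectangular data [2, 14], conjecturally in [2]. We determine the estimator itself, for a given matrix and with relative error $O(M^{-1}\log M)$ in its large weights. This is finer than what we can extract from free energy estimates alone, and it requires exact identities for the posterior.

## 2 Bayesian Matrix Factorization

This section fixes the model and recalls the known solution.

### 2.1 Formulation

Let $H\le L\le M$, $A=(\boldsymbol a_1,\dots,\boldsymbol a_H)\in\mathbb R^{M\times H}$ and $B=(\boldsymbol b_1,\dots,\boldsymbol b_H)\in\mathbb R^{L\times H}$. As in [9], we observe $n$ copies of $BA^\top$ with independent $\mathcal N(0,\sigma^2)$ noise in every entry. The columns have independent centered spherical Gaussian priors with variances $c_{a_h}^2$ and $c_{b_h}^2$.

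We measure $BA^\top$ and the sample mean $V$ in units of $\sigma/\sqrt n$. After rescaling the columns, the noise in $V$ has unit variance and the prior $\phi$ is
$$\boldsymbol a_h\sim\mathcal N(0,I_M),\qquad \boldsymbol b_h\sim\mathcal N(0,c_h^2I_L),\qquad c_h=\sqrt n\,c_{a_h}c_{b_h}/\sigma .$$
Put $\lambda_h=c_h^{-2}$ and $\Lambda=\operatorname{diag}(\lambda_h)$, ordered so that $\lambda_1\le\dots\le\lambda_H$. Write the SVD as
$$V=\sum_{l=1}^L\gamma_l\,\boldsymbol\omega_{b_l}\boldsymbol\omega_{a_l}^\top,\qquad \gamma_1\ge\dots\ge\gamma_L\ge\gamma_{L+1}:=0 .$$
By rotation invariance, we take $V$ to be diagonal in the proofs.

### 2.2 Variational Bayesian Matrix Factorization

For a trial distribution $r(A,B)$, let $U_r=\langle BA^\top\rangle_r$, where the brackets denote expectation. Up to a constant, the free energy is
$$F(r)=\mathrm{KL}(r\|\phi)+\tfrac12\langle\|BA^\top\|_{\rm Fro}^2\rangle_r-\operatorname{tr}(V^\top U_r)=\mathrm{KL}(r\|r^{\rm B})-\log Z .\tag{1}$$
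Here $r^{\rm B}$ is the Bayes posterior and
$$Z=Z(V)=\big\langle \exp\big(\operatorname{tr}(V^\top BA^\top)-\tfrac12\|BA^\top\|_{\rm Fro}^2\big)\big\rangle_\phi .$$
Thus $r^{\rm B}$ is the unconstrained minimizer of $F$. Brackets without a subscript refer to $r^{\rm B}$.

For $s>0$ define
$$y_h(s)=\frac{M-L+\sqrt{(M-L)^2+4\lambda_hs^2}}2,\qquad \Gamma_h(s)=s-\frac{L+y_h(s)}s .$$
Under the constraint $r(A,B)=r_A(A)r_B(B)$, the global solution is [9, 11, 12]
$$\widehat U^{\rm VB}=\sum_{h=1}^H\max\{0,\Gamma_h(\gamma_h)\}\,\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top ,\tag{2}$$
with $\Gamma_h(0)=-\infty$.

### 2.3 Empirical Variational Bayesian Matrix Factorization

Empirical VB minimizes (1) over $c_1,\dots,c_H$ as well. Under independence, every component that survives has the hyperparameter [9]
$$\check c_h^2=\frac{\gamma_h^2-L-M+\sqrt{(\gamma_h^2-L-M)^2-4LM}}{2LM}.\tag{3}$$

## 3 Analytic-form Expression of the Global Solution without Independence

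For $s>\gamma_{H+1}$, let
$$\Omega(s)=\sum_{l>H}\frac{\gamma_l^2}{s^2-\gamma_l^2}.$$
Differentiation gives $1\le\Gamma_h'(s)\le1+M/s^2$. Hence $\Gamma_h(s)-\Omega(s)/s$ increases from $-\infty$ to $\infty$ on $(\gamma_{H+1},\infty)$, with slope at least one. Let $\widetilde\gamma_h$ be its zero, and put $s_h=\max\{\gamma_h,\widetilde\gamma_h\}$.

Call $h\le H$ *active* if $\gamma_h>\widetilde\gamma_h$. Since $\widetilde\gamma_h$ is non-decreasing in $h$, the active indices form an initial segment. Define
$$\widehat U=\sum_{l=1}^L\widehat\gamma_l\,\boldsymbol\omega_{b_l}\boldsymbol\omega_{a_l}^\top,\qquad
\widehat\gamma_l=\begin{cases}\Gamma_l(\gamma_l)-\Omega(\gamma_l)/\gamma_l& l\le H\text{ active},\\ 0& l\le H\text{ inactive},\\ \sum_{h=1}^H\gamma_l/(s_h^2-\gamma_l^2)& l>H.\end{cases}\tag{4}$$

The error bounds involve
$$N=M+\gamma_1+c_1+c_H^{-1},\qquad s_*=\min_h s_h,\qquad \Delta=s_*-\gamma_{H+1}>0,$$
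and the condition number
$$K=1+\kappa+\frac H{\Delta^2}+\sum_{l>H}\frac1{(s_*-\gamma_l)^2}.$$
Here $\kappa$ is the least non-negative number such that $\widehat\gamma_l-\widehat\gamma_{l+1}\le\kappa(\gamma_l-\gamma_{l+1})$ for all $l\le L$, with $\widehat\gamma_{L+1}=0$. It exists unless tied singular values receive different weights, in which case we set $K=\infty$.

We call the problem *$\delta$-regular*, for $0<\delta<1$, if

- $\gamma_1\le\sqrt M/\delta$ and $\Delta\ge\delta\sqrt M$;
- $\delta M\le\lambda_h\le M/\delta$ and $|\gamma_h-\widetilde\gamma_h|\ge\delta\sqrt M$ for all $h\le H$;
- $\gamma_h-\gamma_{h+1}\ge\delta\sqrt M$ for all active $h$.

When $L$ is proportional to $M$, these are the scales at which signal, prior and noise are comparable. Below, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1**

*(a) Let $V$ and the hyperparameters be arbitrary, and let $F_{\rm G}$ be the infimum of $F$ over all joint Gaussian distributions of $(A,B)$. Every distribution $r$ with $F(r)\le F_{\rm G}+\eta$, where $\eta\ge0$, satisfies*
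$$\|U_r-\widehat U\|_{\rm Fro}\le C\Big(\sqrt{K\varepsilon}+\frac\varepsilon\Delta\Big),\qquad \varepsilon=\eta+H^2(K+\log N).$$
*In particular, this holds with $\eta=0$ for every global minimizer over any family containing the Gaussians.*

*(b) The unconstrained global solution has the form $U_{r^{\rm B}}=\sum_l\gamma_l^{\rm B}\boldsymbol\omega_{b_l}\boldsymbol\omega_{a_l}^\top$. If the problem is $\delta$-regular, then $K\le C_{H,\delta}$ and*
$$\max_{l\le L}|\gamma_l^{\rm B}-\widehat\gamma_l|\le C_{H,\delta}\,\frac{\log(2M)}{\sqrt M},$$
*where $C_{H,\delta}$ depends only on $H$ and $\delta$.*

Setting $\gamma_l=0$ for $l>H$ in (4) gives exactly (2). We prove the theorem in the next three subsections.

### 3.1 Bounds on the Free Energy

Define
$$G_h(u,s)=s^2(1-e^{-u})-(M-L)u-\lambda_h(e^u-1)-L\log(s^2/\lambda_h),$$
$$D(s)=-\sum_{l>H}\log(1-\gamma_l^2/s^2),\qquad f_h(s)=\tfrac12\max_{u\in\mathbb R}G_h(u,s)+\tfrac12D(s).$$
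The function $G_h$ is strictly concave in $u$, with its maximum at $e^u=s^2/y_h(s)$. It follows that $f_h'(s)=\Gamma_h(s)-\Omega(s)/s$. Thus $s_h$ minimizes $f_h$ subject to $s\ge\gamma_h$, and $\widehat\gamma_h=f_h'(s_h)$.

Put
$$\Psi(V)=\sum_{h=1}^Hf_h(s_h),\qquad y_h=y_h(s_h),\qquad x_h=s_h^2/y_h,\qquad G_h^*=G_h(\log x_h,s_h).$$
We will use
$$\lambda_hx_h=y_h-(M-L),\qquad s_h\widehat\gamma_h+L+\Omega(s_h)=s_h^2-y_h,\tag{5}$$
$$\sqrt M<s_h\le\max\{2\gamma_1,\,2\sqrt M+c_H^{-1}\}\le2N .\tag{6}$$
The lower bound in (6) follows from (5). The upper bound holds because $f_h'(s)\ge s-4M/(3s)-\sqrt{\lambda_h}$ for $s\ge2\gamma_1$.

We now define a Gaussian distribution $r^*$ on the entries $a_{lh},b_{lh}$.

- For $H<l\le L$, the pair $(b_{lh},a_{lh})$ has precision matrix $\begin{pmatrix}y_h&-\gamma_l\\-\gamma_l&x_h\end{pmatrix}$.
- Every remaining $b_{lh}$ has variance $1/y_h$, and every remaining $a_{lh}$ has variance $1/x_h$.
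- These pairs and single entries are mutually independent.
- The means of $b_{hh}$ and $a_{hh}$ are $(s_h\widehat\gamma_h/y_h)^{1/2}$ and $(s_h\widehat\gamma_h/x_h)^{1/2}$. All other means are zero.

**Lemma 2** *We have $U_{r^*}=\widehat U$ and*
$$F(r^*)\le-\Psi+\sum_{l>H}\widehat\gamma_l^2\le-\Psi+H^2K/4 .$$

**Proof:** For $l>H$, the covariance of $b_{lh}$ and $a_{lh}$ is $k_{lh}=\gamma_l/(s_h^2-\gamma_l^2)$. Together with the means, this gives $U_{r^*}=\widehat U$.

Let $\alpha_h=\langle\|\boldsymbol a_h\|^2\rangle_{r^*}$ and $\beta_h=\langle\|\boldsymbol b_h\|^2\rangle_{r^*}$. The Gaussian fourth moment formula gives
$$\langle\|BA^\top\|_{\rm Fro}^2\rangle_{r^*}=\sum_h\alpha_h\beta_h+\sum_{l>H}\Big(\widehat\gamma_l^2+\sum_hk_{lh}^2\Big)\le\sum_h\alpha_h\beta_h+2\sum_{l>H}\widehat\gamma_l^2 .$$

Fix $h$ and omit it from the notation. By (5) and $\gamma\widehat\gamma=s\widehat\gamma$,
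$$\beta=\frac{s\widehat\gamma+L+\Omega(s)}y=x-1,\qquad \alpha x=s^2-y+M-L,\qquad \langle\boldsymbol b^\top V\boldsymbol a\rangle_{r^*}=s^2-y-L .$$
Twice the divergence of $(\boldsymbol a,\boldsymbol b)$ from its prior is
$$\alpha+\lambda\beta-L-M+L\log(y/\lambda)+M\log x-D(s).$$
Adding $\alpha\beta-2(s^2-y-L)$ yields $-G^*-D(s)=-2f(s)$. Summing over $h$ proves the first inequality. The second follows from $k_{lh}\le1/(2(s_*-\gamma_l))$. ∎

For the opposite bound we integrate out $A$. Put
$$T=B^\top B,\quad R=B(I+T)^{-1/2},\quad P=R^\top R,\quad \Pi=RR^\top,\quad W=VV^\top .$$
Let $R_l\in\mathbb R^H$ be the $l$-th row of $R$. Let $t_1\ge\dots\ge t_H$ be the eigenvalues of $T$, and put $u_h=\log(1+t_h)$. The eigenvalues of $P$ are $\rho_h=1-e^{-u_h}$. Gaussian integration gives
$$Z=\big\langle\det(I+T)^{-M/2}e^{\operatorname{tr}(W\Pi)/2}\big\rangle_\phi,\qquad U_{r^{\rm B}}=\langle\Pi\rangle V .\tag{7}$$
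The integrand in (7), divided by $Z$, is the posterior density of $B$ relative to its prior. Define
$$S=\sum_h\big(G_h^*-G_h(u_h,s_h)\big)+\Big(\operatorname{tr}(\Lambda T)-\sum_h\lambda_ht_h\Big).$$
Both parts are non-negative, the second because $\lambda_h$ and $t_h$ are oppositely ordered.

**Lemma 3** *We have $\log Z+\log\langle e^{S/4}\rangle\le\Psi+CH^2\log N$. In particular, $\log Z\le\Psi+CH^2\log N$.*

**Proof:** As in Husson and Ko [5], we separate the first $H$ rows from the rest. Let $P_0=\sum_{l\le H}R_lR_l^\top$ have eigenvalues $\nu_1\ge\dots\ge\nu_H$. Von Neumann's trace inequality gives
$$\sum_{l\le H}\gamma_l^2\|R_l\|^2\le\sum_h\gamma_h^2\nu_h\le\sum_hs_h^2\nu_h .$$
By Lidskii's theorem [1], the vector $(\rho_h-\nu_h)_h$ is a convex combination of permutations of the eigenvalues of $P-P_0$. Hence, for some orthogonal $O$, the matrix $\Theta_O=O\operatorname{diag}(s_h^2)O^\top$ satisfies
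$$\operatorname{tr}\big(\Theta_O(P-P_0)\big)\le\sum_hs_h^2(\rho_h-\nu_h).$$

Fix a $(4N^2)^{-1}$-net $\mathcal O$ of the orthogonal group in operator norm, with at most $(1+8N^2)^{H^2}$ elements. By (6), moving $O$ to the net changes the last trace by at most $2H$. So for every $R$ there is $O\in\mathcal O$ with
$$\operatorname{tr}(W\Pi)\le\sum_hs_h^2\rho_h+2H-Q_O(R),\qquad Q_O(R)=\sum_{l>H}R_l^\top(\Theta_O-\gamma_l^2I)R_l .\tag{8}$$

In singular value coordinates, Lebesgue measure has the factor $\prod_ht_h^{(L-H-1)/2}\prod_{h<j}(t_h-t_j)$ [8]. Substituting $t_h=\rho_h/(1-\rho_h)$ gives $dB=\det(I+T)^{(L+H+1)/2}dR$ on $\{\|R\|_{\rm op}<1\}$. Therefore (7) and (8) imply
$$Z\langle e^{S/4}\rangle\le e^H\prod_h\Big(\frac{s_h^2}{2\pi}\Big)^{L/2}\sum_{O\in\mathcal O}\int_{\|R\|_{\rm op}<1}\exp\Big(\frac12\sum_hJ_h(u_h)-\frac12Q_O(R)\Big)dR,$$
where $J_h(u)=\tfrac12G_h^*+\tfrac12G_h(u,s_h)+(H+1)u$.

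The function $J_h$ decreases once $e^u>8N^4$. Hence $J_h(u)\le G_h^*+(H+1)\log(8N^4)$ for $u\ge0$. The first $H$ rows of $R$ lie in a cube of volume $2^{H^2}$. Integrating $e^{-Q_O/2}$ over the other rows gives at most
$$\prod_h\prod_{l>H}\big(2\pi/(s_h^2-\gamma_l^2)\big)^{1/2}.$$
The product of these bounds is at most $N^{CH^2}\exp\big(\frac12\sum_h(G_h^*+D(s_h))\big)=N^{CH^2}e^\Psi$. ∎

### 3.2 Proof of Theorem 1(a)

**Lemma 4** *If $K<\infty$ and $\|X\|_{\rm Fro}\le\Delta/4$, then*
$$\Psi(V+X)\le\Psi(V)+\operatorname{tr}(\widehat U^\top X)+2K\|X\|_{\rm Fro}^2 .$$

**Proof:** Let $\gamma_l+e_l$ be the ordered singular values of $V+X$. Mirsky's inequality [1] gives $\|e\|\le\|X\|_{\rm Fro}$. The points $s_h+e_h$ are feasible in the minimizations that define $\Psi(V+X)$. We therefore expand $\sum_hf_h$ along the segment from $(s_h,\gamma_l)$ to $(s_h+e_h,\gamma_l+e_l)$, where $h\le H<l$.

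The initial slope is $\sum_{l\le L}\widehat\gamma_le_l$. On the segment, the $h$-th argument stays above $3\sqrt M/4$, so $\Gamma_h'\le3$. Each term
$$-\tfrac12\log(1-\gamma^2/s^2)=\log s-\tfrac12\log(s-\gamma)-\tfrac12\log(s+\gamma)$$
has second derivative at most $(e_h^2+e_l^2)/(s-\gamma)^2$, and $s-\gamma\ge(s_*-\gamma_l)/2$. Thus
$$\Psi(V+X)\le\Psi(V)+\sum_l\widehat\gamma_le_l+2(K-\kappa)\|X\|_{\rm Fro}^2 .$$

The numbers $\kappa\gamma_l-\widehat\gamma_l$ are non-negative and non-increasing. Von Neumann's inequality, applied to $\kappa V-\widehat U$ and $V+X$, gives
$$\sum_l\widehat\gamma_le_l-\operatorname{tr}(\widehat U^\top X)\le\kappa\Big(\sum_l\gamma_le_l-\operatorname{tr}(V^\top X)\Big)=\frac\kappa2\big(\|X\|_{\rm Fro}^2-\|e\|^2\big).$$
The equality comes from expanding $\|V+X\|_{\rm Fro}^2$ in two ways. ∎

Now let $F(r)\le F_{\rm G}+\eta$ and $\|X\|_{\rm Fro}\le\Delta/4$. Applying (1) to the data $V+X$ gives
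$$F(r)-\operatorname{tr}(X^\top U_r)\ge-\log Z(V+X).$$
This change of data increases $N$ by a factor of at most $3/2$. Since $F_{\rm G}\le F(r^*)$, Lemmas 2–4 yield
$$\operatorname{tr}\big(X^\top(U_r-\widehat U)\big)\le2K\|X\|_{\rm Fro}^2+C\varepsilon .$$
Take $X$ in the direction of $U_r-\widehat U$, with norm $\min\{\Delta/4,\sqrt{\varepsilon/K}\}$. This proves (a). ∎

### 3.3 Proof of Theorem 1(b)

Put $w_l=\gamma_l^2$ and $p_l=\langle\Pi_{ll}\rangle$. The posterior of $B$ is invariant under changing the sign of a row. Hence $\langle\Pi\rangle$ is diagonal, and (7) gives $\gamma_l^{\rm B}=\gamma_lp_l$.

We use two exact identities of Schwinger–Dyson type. For any polynomial $Y$ in $\Pi$ and $h\ne l$,
$$(w_h-w_l)\langle\Pi_{hl}Y_{hl}\rangle=\langle Y_{hh}-Y_{ll}\rangle .\tag{9}$$
To see this, rotate rows $h$ and $l$ of $B$ in the integral for $\langle Y_{hl}\rangle$. The prior and $T$ do not change. The derivatives of $Y_{hl}$ and $\operatorname{tr}(W\Pi)/2$ in the angle are $Y_{ll}-Y_{hh}$ and $(w_h-w_l)\Pi_{hl}$, which gives (9). Taking $Y=\Pi$ shows that $p_1\ge\dots\ge p_L$.

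Next, let $v=(I-P)^{-1/2}R_h$ be the $h$-th row of $B$. Then
$$\Big\langle v^\top\Lambda v+(M-w_h)\Pi_{hh}+\sum_lw_l\Pi_{hl}^2\Big\rangle=H .\tag{10}$$
Indeed, $I-\Pi=(I+BB^\top)^{-1}$, so the negative log density of $B$ has gradient
$$B\Lambda+M(I-\Pi)B-(I-\Pi)W(I-\Pi)B .$$
Multiply by $B^\top$, use $(I-\Pi)BB^\top=\Pi$, and integrate the $(h,h)$ entry by parts. Gaussian tails remove the boundary terms.

Assume now that the problem is $\delta$-regular. Implied constants depend only on $H$ and $\delta$. The slopes in the definition of $\kappa$ are at most $\delta^{-2}$ for active $l$ and at most $H/\Delta^2$ for $l>H$. Inactive indices impose no constraint. Hence $K=O(1)$.

All weights are $O(\sqrt M)$, so we may assume that $M$ is large. Write $\ell=\log M$. From (5), (6) and $y_h\ge\sqrt{\lambda_h}s_h$ we get $s_h=O(\sqrt M)$ and $1<x_h=O(1)$. Lemmas 2 and 3 give
$$\log Z\ge\Psi-O(1),\qquad \langle e^{S/4}\rangle\le e^{O(\ell)} .\tag{11}$$
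If $V'$ is obtained by adding $\tau=O(\sqrt M)$ to $\gamma_j$, then (7), (11) and Lemma 3 give
$$\big\langle e^{(\gamma_j\tau+\tau^2/2)\Pi_{jj}}\big\rangle=Z(V')/Z(V)\le e^{\Psi(V')-\Psi(V)+O(\ell)} .\tag{12}$$

**Step 1: the small weights.** Let $k$ be the number of active indices, and suppose $k<L$. Take $j=k+1$ and $\tau=\delta\sqrt M/2$. The order of the singular values is preserved, every $s_h$ stays feasible, and $D(s_h)$ grows by $O(1)$. Hence $\Psi(V')\le\Psi(V)+O(1)$.

Jensen's inequality in (12) now gives $p_{k+1}=O(\ell/M)$. So $\gamma_l^{\rm B}=O(\ell/\sqrt M)$ for all $l>k$. Also $0\le\widehat\gamma_l\le H/\Delta$ for these $l$, which proves the claim for them.

**Step 2: an active row is nearly an eigenvector of $P$.** Define
$$m(s)=\frac{L+\Omega(s)}{s^2}=\frac H{s^2}+\sum_{l>H}\frac1{s^2-w_l},\qquad \rho_j^*=1-\frac1{x_j}.\tag{13}$$
Fix an active $h$. By (5),
$$p^*:=\widehat\gamma_h/\gamma_h=\rho_h^*-m(\gamma_h).$$
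Since $\widehat\gamma_h\ge\gamma_h-\widetilde\gamma_h$, we have $p^*\ge\delta^2$.

Use (12) and Lemma 4 with $j=h$ and $\tau=\pm\sqrt\ell$. They give $\langle\exp(\gamma_h\sqrt\ell\,|\Pi_{hh}-p^*|)\rangle\le e^{O(\ell)}$, and therefore
$$\langle(\Pi_{hh}-p^*)^2\rangle=O(\ell/M).\tag{14}$$

Let $Y$ be $\Pi$ or $\Pi(\Pi-\rho_h^*I)$. In both cases $\sum_l|Y_{ll}|\le H$. Moreover, $|w_h-w_l|\ge\delta M$ for all $l\ne h$. Dividing (9) by $w_h-w_l$ and summing gives
$$\sum_{l\ne h}\langle\Pi_{hl}Y_{hl}\rangle=m(\gamma_h)\langle Y_{hh}\rangle+O(1/M).$$
Equivalently,
$$\big\langle((\Pi-\rho_h^*I)Y)_{hh}\big\rangle=\langle(\Pi_{hh}-p^*)Y_{hh}\rangle+O(1/M).\tag{15}$$

Put $\xi=R_h^\top(P-\rho_h^*I)R_h$ and $\zeta=\|(P-\rho_h^*I)R_h\|^2$, so that $\xi^2\le\zeta$. For the second choice of $Y$, (15) reads $\langle\zeta\rangle=\langle(\Pi_{hh}-p^*)\xi\rangle+O(1/M)$. The Cauchy–Schwarz inequality and (14) then bound $\langle\zeta\rangle$. The first choice of $Y$ determines $\langle\xi\rangle$. We obtain
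$$\langle\zeta\rangle=O(\ell/M),\qquad \langle\xi\rangle=p^*(p_h-p^*)+O(\ell/M).\tag{16}$$

**Step 3: the corresponding eigenvalue is isolated.** We first show that $\rho_j^*-\rho_{j+1}^*$ is bounded below by a positive constant for every active $j<H$. Let $\varrho_j(s)=1-y_j(s)/s^2$. The ratio $y_j(s)/s$ is non-increasing and at least $\sqrt{\lambda_j}$. Hence
$$\varrho_j(\gamma_j)-\varrho_j(s)\ge\sqrt{\lambda_j}\,(1/s-1/\gamma_j)\qquad(0<s<\gamma_j).$$
If $j+1$ is active, then $\rho_{j+1}^*\le\varrho_j(\gamma_{j+1})$. Otherwise,
$$\rho_{j+1}^*=m(\widetilde\gamma_{j+1})\le m(\widetilde\gamma_j)=\varrho_j(\widetilde\gamma_j).$$
In both cases the argument of $\varrho_j$ is at most $\gamma_j-\delta\sqrt M$. Since $\rho_j^*=\varrho_j(\gamma_j)$, this proves the separation.

Next, $-\partial_u^2G_j(u,s_j)\ge2s_j\sqrt{\lambda_j}$, so
$$S\ge\sqrt\delta\,M\sum_j(u_j-\log x_j)^2 .$$
In particular, $1+t_1=O(e^{S/8})$. Let $\mathcal G=\{S\le C'\ell\}$, with $C'$ large in terms of $H$ and $\delta$. By (11),
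$$\langle(1+t_1)\mathbf 1_{\mathcal G^c}\rangle\le M^{-2}.\tag{17}$$

On $\mathcal G$ we have $t_1=O(1)$ and $\rho_j=\rho_j^*+O(\sqrt{\ell/M})$ for all $j$. Thus $|\rho_j-\rho_h^*|$ and $|t_j-t_h|$ are bounded below for $j\ne h$. Let $o$ be a unit eigenvector of $T$ for $t_h$. On $\mathcal G$, the component of $v$ orthogonal to $o$ has squared norm $O(\zeta)$.

**Step 4: the prior term in (10).** Work on $\mathcal G$. Let $E_i$ be the projection onto the top $i$ eigenvectors of $T$, and put $d_i=\operatorname{tr}(\Lambda E_i)-\sum_{j\le i}\lambda_j\ge0$. Then $d_0=d_H=0$, and summation by parts gives
$$\sum_{i<H}(t_i-t_{i+1})d_i=\operatorname{tr}(\Lambda T)-\sum_j\lambda_jt_j\le S .$$
By Step 3, $d_{h-1}+d_h=O(\ell)$. For $i\in\{h-1,h\}$,
$$d_i=\sum_{j\le i}|\lambda_j-\lambda_h|\,\big(1-(E_i)_{jj}\big)+\sum_{j>i}|\lambda_j-\lambda_h|\,(E_i)_{jj}.$$
Since $oo^\top\preceq E_h$ and $oo^\top\preceq I-E_{h-1}$, it follows that
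$$\sum_j|\lambda_j-\lambda_h|\,o_j^2\le d_{h-1}+d_h=O(\ell).$$
Splitting $v$ along $o$ and its orthogonal complement gives $v^\top\Lambda v=\lambda_h\|v\|^2+O(\ell+M\zeta)$.

Expanding $(1-\rho)^{-1}$ at $\rho_h^*$ gives $\|v\|^2=x_h\Pi_{hh}+x_h^2\xi+O(\zeta)$. Outside $\mathcal G$, the difference between $v^\top\Lambda v$ and $\lambda_h(x_h\Pi_{hh}+x_h^2\xi)$ is $O(M(1+t_1))$. By (16) and (17),
$$\langle v^\top\Lambda v\rangle=\lambda_hx_hp_h+\lambda_hx_h^2\,p^*(p_h-p^*)+O(\ell).\tag{18}$$

**Step 5: conclusion.** By (9) and $\sum_lp_l\le H$,
$$\sum_{l\ne h}w_l\langle\Pi_{hl}^2\rangle=\sum_{l\ne h}\frac{w_l(p_h-p_l)}{w_h-w_l}=\Omega(\gamma_h)p_h+O(1).$$
By (14), $\langle\Pi_{hh}^2\rangle=p^*p_h+p^*(p_h-p^*)+O(\ell/M)$. Substituting these two relations and (18) into (10) gives
$$p_h\big[\lambda_hx_h+M-w_h+w_hp^*+\Omega(\gamma_h)\big]+p^*(p_h-p^*)(\lambda_hx_h^2+w_h)=O(\ell).$$
The square bracket is zero by (5). Since $p^*\ge\delta^2$ and $w_h>M$, we get $p_h-p^*=O(\ell/M)$. Multiplying by $\gamma_h$ completes the proof. ∎

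### 3.4 The Posterior

The Gaussian of Section 3.1 also approximates the whole posterior.

**Corollary 5** *The distribution $r^*$ satisfies $\mathrm{KL}(r^*\|r^{\rm B})\le CH^2(K+\log N)$. For $\delta$-regular problems with fixed $H$ and $\delta$, this is $O(\log M)$.*

**Proof:** The divergence equals $F(r^*)+\log Z$. Apply Lemmas 2 and 3. ∎

## 4 Empirical VBMF without Independence

We now optimize the hyperparameters as well. Write $\Psi_h(c)$ for $f_h(s_h)$ as a function of $c=c_h$. It does not depend on the other hyperparameters.

**Lemma 6** *The function $\Psi_h$ is continuously differentiable. Each stationary point belongs to one of two finite sets:*

*(i) the positive solutions $c$ of $\gamma_h^2=L+M+LMc^2+c^{-2}$;*

*(ii) the values $c^2=m(s)/(L(1-m(s)))$, where $m$ is defined in (13) and $s>\gamma_{H+1}$ solves $s^2=L/m(s)+M/(1-m(s))$.*

**Proof:** The minimizer $s_h$ is unique and continuous in $c$. The envelope theorem gives $2\,d\Psi_h/d\lambda_h=Lc^2-(x_h-1)$. By (5), $s_h^2=(M-L)x_h+\lambda_hx_h^2$. At a stationary point, therefore,
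$$x_h=1+Lc^2,\qquad s_h^2=L+M+LMc^2+c^{-2}.$$
If $s_h=\gamma_h$, this is (i). Otherwise (5) gives $1-1/x_h=m(s_h)$, which leads to (ii).

The equation in (ii) is rational in $s^2$. As a quadratic in $m$, it has discriminant $(s^2-L-M)^2-4LM$, which is not the square of a rational function of $s^2$. So it does not hold identically, and it has finitely many solutions. ∎

**Theorem 7** *Let every $c_h$ range over $[c_-,c_+]\subset(0,\infty)$. Choose $\widehat c_h$ to maximize $\Psi_h$ among the endpoints and the candidates of Lemma 6 in this interval. Construct $r^*$ and (4) from these values. The free energy of $(r^*,\widehat c)$ exceeds the infimum over all distributions and all admissible hyperparameters by at most*
$$CH^2\log(M+\gamma_1+c_++c_-^{-1})+\sum_{l>H}\widehat\gamma_l^2 .$$

**Proof:** By Lemma 6, $\widehat c_h$ maximizes $\Psi_h$ on the interval. Given any competing hyperparameters, sort them and apply Lemma 3. Every trial distribution then has
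$$F\ge-\sum_h\Psi_h(\widehat c_h)-CH^2\log(M+\gamma_1+c_++c_-^{-1}).$$
Compare this with the first inequality of Lemma 2, whose proof does not use the ordering of the hyperparameters. ∎

The larger solution in (i) is the hyperparameter (3). Let $\rho_-\le\rho_+$ be the solutions of $\gamma_h^2=L/\rho+M/(1-\rho)$. An active component with this hyperparameter has weight $\gamma_h(\rho_+-m(\gamma_h))$, whereas (2) gives $\gamma_h(\rho_+-L/\gamma_h^2)$.

Replacing $m(\gamma_h)$ by its Marchenko–Pastur value $\rho_-$ turns our weight into
$$\gamma_h^{-1}\sqrt{(\gamma_h^2-L-M)^2-4LM}.$$
This is the asymptotically optimal shrinker for Frobenius loss [6].

## 5 Examples

Two examples show the size of the correction. In both, $L=M\ge3$, $H=1$, $\lambda_1=M$ and $\gamma_1=2\sqrt M$. Then $\Gamma_1(s)=s-M/s-\sqrt M$.

| $\gamma_2=\dots=\gamma_M$ | Weight (2) | Weight (4) | Bayes weight |
|---|---|---|---|
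| $\sqrt M$ | $\sqrt M/2$ | $\sqrt M/3+1/(6\sqrt M)$ | $\sqrt M/3+O(M^{-1/2}\log M)$ |
| $\sqrt{3M}$ | $\sqrt M/2$ | $0$ | $O(M^{-1/2}\log M)$ |

Direct evaluation gives $\widetilde\gamma_1<1.9\sqrt M$ in the first row and $\widetilde\gamma_1>2.1\sqrt M$ in the second. Both problems are $0.1$-regular, so the last column follows from Theorem 1(b). In the first row, independence inflates the weight asymptotically by one half. In the second, it retains a component whose Bayes weight tends to zero.

We can also apply Theorem 1(a) to the best product distribution. Its mean is at distance of order $\sqrt M$ from $\widehat U$, which forces $\eta$ to be at least of order $M$. So every distribution with independent factors has divergence at least of order $M$ from $r^{\rm B}$, while $r^*$ has divergence $O(\log M)$.

## 6 Discussion and Conclusion

We have determined the global solution of fully observed VBMF when the factors may be dependent. The independence constraint misses the correlation between $\boldsymbol a_h$ and $\boldsymbol b_h$ along the remaining $L-H$ singular directions. Each direction contributes little, but together they produce the term $\Omega(\gamma_h)/\gamma_h$. This term plays the role of the Onsager correction in adaptive TAP theory [13].

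The rate in Theorem 1(b) is optimal for formula (4) up to the logarithm. Indeed, (10) and (17) give
$$H\le O(M)\langle(1+t_1)\Pi_{hh}\rangle\le O(M)\,p_h+O(1/M).$$
An inactive component with $\gamma_h$ of order $\sqrt M$ therefore has Bayes weight at least of order $M^{-1/2}$, while (4) assigns it zero.

Unlike (2), our formula is not an exact identity at finite size. Part (a) is useful when $H$ is small compared with the dimensions and $K$ is moderate. Part (b) assumes fixed rank and spectral separation, and we have not proved its sharper rate for the Gaussian minimizer. Ranks proportional to $L$ and missing entries are not covered.
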